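# Critical Job Size for Redundancy in Distributed Systems with Additive Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Soljanin, and Whiting studied how much redundancy to use when a job of $n$ computing units runs on $n$ workers, and left open the case of $bn$ units. We treat that case for large $n$ under additive scaling: unit service times are i.i.d. with mean $1$ and variance $\sigma^2>0$, and each worker reports once, at the end of a task assigned in advance. For every fixed distribution with a finite third moment, we find a sharp threshold at $b^*=\sigma^2n^2/(2\ln n)$. Some MDS code outperforms splitting whenever $b$ lies between a constant and $(1-o(1))b^*$. Above $(1+o(1))b^*$, splitting exactly minimizes the expected job completion time among all linear codes and all choices of task sizes. Under the same moment assumption, as $b,n\to\infty$, the minimum expected time is $b+\sigma\sqrt{b\ln\min(b,n^2)}+o(\sqrt b)$. If also $b=o(b^*)$, the best MDS code has $(1+o(1))\sigma n/\sqrt{b\ln b}$ redundant workers. Pareto examples show that no lower moment suffices for the threshold. When only the variance is prescribed, the largest $b$ at which an MDS code can outperform splitting is $(1+o(1))\frac{1-e^{-2}}4\sigma^2n^3$.

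## I. Introduction

A job that is split among $n$ workers has to wait for the slowest of them. An $[n,k]$ erasure code lets the master ignore the $n-k$ slowest workers, but it enlarges every task by the factor $n/k$. Peng, Soljanin, and Whiting [1] analyzed this *diversity vs. parallelism* trade-off for three service time distributions and three models of how service time scales with task size. Under their *additive* model, the service time of a task is the sum of the i.i.d. service times of its computing units (CUs). For this model, they proved that rate $1/2$ coding outperforms splitting for exponential CUs, and that splitting is optimal for Bi-Modal CUs with mild straggling.

These results concern jobs with exactly one CU per worker. Jobs with $b$ CUs per worker are listed as an open direction in [1, Sec. VII]. For MDS codes under server-dependent or data-dependent scaling, $b$ only rescales a parameter, up to rounding. Under additive scaling, it changes the shape of the task time distribution, because long tasks average out their own fluctuations. Redundancy should therefore stop paying at some job size. We find that size, and we ask whether a better scheme or a less regular distribution can increase it.

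Optimal code rates have mostly been computed in models where the task size shifts or stretches a fixed distribution, see e.g. [2], [3]. Reisizadeh et al. [4] allowed unequal task sizes in such a model. In the related storage problem, unequal allocations can outperform equal ones even when the nodes are identical [5]. A lower bound on the completion time should therefore cover unequal tasks. Saha, Soljanin, and Whiting [6] considered general job sizes, and optimized the batch size and redundancy for two parametric distributions.

Without redundancy, the additive model is classical. Kruskal and Weiss [7] obtained the estimate $b+\sigma\sqrt{2b\ln n}$ for splitting, and the advantage of balanced uncoded loads is a majorization result of the kind developed in [8]. A square-root-logarithmic back-off similar to the one we find for coding appears in channel coding with sparse feedback [9]. Our distribution-free bound uses Moriguti's method [10], which was applied to differences of order statistics in [11]. To our knowledge, the critical job size and the exact optimality of splitting above it have not been determined before.

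The paper is organized as follows. Sec. II gives the model, and Sec. III summarizes the results. Sec. IV proves bounds that hold for every service time with finite variance. Sec. V, VI, and VII treat service times with a finite third moment, Pareto service times, and service times with a given variance. Sec. VIII concludes. The standard facts we use are labeled (A1)–(A6) and stated in the Appendix.

## II. System Model and Problem Formulation

### A. Jobs and Service Times

A master distributes a job of $bn$ CUs to $n$ workers, where $b$ is a positive integer. The job is linear, e.g., a matrix-vector product with one CU per row. The model of [1] is the case $b=1$.

The service times of all CUs, coded or not, are independent copies of a random variable (RV) $X\ge0$. We choose the time unit so that $\mathbb E[X]=1$, and assume $0<\sigma^2=\operatorname{Var}X<\infty$. Thus $\sigma$ is the coefficient of variation. A task of $s$ CUs takes time $S_s=X_1+\dots+X_s$, and we write $Z_s=(S_s-s)/(\sigma\sqrt s)$. A worker returns its results when its whole task is complete.

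### B. Erasure Encoding Model

Under an $[n,k]$ MDS code, each worker receives $s=\lceil bn/k\rceil$ CUs, and $r=n-k$ workers are redundant. The job completion time $Y_{k:n}$ is the $k$-th smallest, or equivalently the $(r+1)$-th largest, of $n$ independent copies of $S_s$. Replication is $k=1$, and splitting is $k=n$. We write $M=Y_{n:n}$ for the completion time under splitting.

### C. General Allocations

An *allocation* is a vector $a=(a_1,\dots,a_n)$ of nonnegative integers with $\sum_ia_i\ge bn$. As in [4], worker $i$ receives $a_i$ coded CUs. It finishes at a time $Y_i$ distributed as $S_{a_i}$, and the job completion time is

$$T_a=\min\Big\{t:\sum_{i:\,Y_i\le t}a_i\ge bn\Big\}.$$

An MDS code applied to the individual CUs achieves $T_a$. No linear code with these task sizes finishes earlier, since $bn$ unknown results require $bn$ equations. Lower bounds on $\mathbb E[T_a]$ therefore cover the codes of Sec. II-B, non-MDS codes, and partial replication. They do not cover dynamic scheduling, or schemes that collect partial results, such as [12].

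We say that *splitting is optimal* if $\mathbb E[M]\le\mathbb E[T_a]$ for every allocation $a$.

## III. Problem Statement and Summary of the Contributions

We want to know for which $b$ redundancy reduces the expected job completion time, how much redundancy to use, and how much it can save. The answers involve

$$b^*=\frac{\sigma^2n^2}{2\ln n},\qquad r^*=\frac{\sigma n}{\sqrt{b\ln b}},\qquad \kappa=\frac{1-e^{-2}}4\approx0.216 .$$

Table I answers the first question. Its entries hold for fixed $\delta\in(0,1)$ and all sufficiently large $n$. The constants $b_0,c_1,c_2$ depend only on the distribution.

**Table I. Job sizes (in CUs per worker) for which redundancy helps**

| Service time | An MDS code outperforms splitting | Splitting is optimal |
|---|---|---|
| Fixed, $\mathbb E[X^3]<\infty$ (Theorems 2, 3) | $b_0\le b\le(1-\delta)b^*$ | $b\ge(1+\delta)b^*$ |
| Pareto, $2<\alpha<3$ (Theorem 5) | $n\le b\le c_1n^{\frac{\alpha+1}{\alpha-1}}$ | $b\ge c_2n^{\frac{\alpha+1}{\alpha-1}}$ |
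| Only $\sigma$ fixed (Theorem 6) | for some $X$, if $n\le b\le(1-\delta)\kappa\sigma^2n^3$ | for all $X$, if $b\ge5\sigma^2n^3$; among MDS codes, if $b\ge(1+\delta)\kappa\sigma^2n^3$ |

The first row includes the (Shifted-)Exponential and Bi-Modal distributions of [1], and Pareto with $\alpha>3$. For this row, Theorem 1 shows that the best MDS code has about $r^*$ redundant workers when $b$ and $r^*$ are large. The threshold $b^*$ is asymptotically the point where $r^*$ falls to one. Theorem 4 gives the minimum of $\mathbb E[T_a]$ over all allocations to within $o(\sqrt b)$.

## IV. General Service Time

### A. MDS Codes and Splitting

Let $p(t)=\Pr\{S_b>t\}$. Under splitting, the expected time during which exactly one worker is still running is

$$G=\int_0^\infty np(t)\,(1-p(t))^{n-1}\,dt .$$

Adding one redundant worker enlarges each task by $d=\lceil b/(n-1)\rceil$ CUs.

**Lemma 1.** *Let $r=n-k$ and $s=\lceil bn/k\rceil$. For $z\ge0$ and $q\ge1$,*

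$$\mathbb E[Y_{k:n}]\ge b\,(1+r/n)(1-\sigma/\sqrt b)\quad\text{if }b\ge\sigma^2,\tag{1}$$

$$\mathbb E[Y_{k:n}]\le s+\sigma\sqrt s\,\Big(z+\frac n{r+1}\,\mathbb E(Z_s-z)^+\Big),\tag{2}$$

$$\mathbb E[M]\ge b+\sigma\sqrt b\,\big(z-(z+1)e^{-n\Pr\{Z_b>z\}/2}\big),\tag{3}$$

$$\big|\mathbb E[M]-\mathbb E[Y_{n-1:n}]-(G-d)\big|\le\big(n\,\mathbb E|S_d-d|^q\big)^{1/q}.\tag{4}$$

*Proof.* The RV $Y_{k:n}$ is at least the average of the $k$ smallest task times. By Cauchy–Schwarz, that average is at least $s-(\sum_i(Y_i-s)^2/k)^{1/2}$. Hence $\mathbb E[Y_{k:n}]\ge s-\sigma\sqrt{sn/k}$. Now (1) follows from $n/k\le s/b$ and $s\ge b(1+r/n)$.

For (2), take expectations in $Y_{k:n}\le t+\sum_i(Y_i-t)^+/(r+1)$ with $t=s+\sigma\sqrt s\,z$.

For (3), let $\rho$ be the probability that $n$ independent copies of $Z_b$ are all at most $z$, so that $\rho\le e^{-n\Pr\{Z_b>z\}}$. On this event, bound their maximum from below by the first copy. By Cauchy–Schwarz, the expected maximum is at least $z(1-\rho)-\sqrt\rho\ge z-(z+1)\sqrt\rho$.

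For (4), divide each task of the $[n,n-1]$ code into its first $b$ and last $d$ CUs. The second largest of the first parts has mean $\mathbb E[M]-G$. Adding the last parts shifts it by $d$, up to the largest of $n$ copies of $|S_d-d|$. The mean of that maximum is at most the right side of (4). ∎

### B. Arbitrary Allocations

We first recall why equal loads are best when every task is needed (cf. [8]).

**Lemma 2.** *Every allocation satisfies $\mathbb E[\max_iY_i]\ge\mathbb E[M]$.*

*Proof.* After removing CUs, we may assume $\sum_i a_i=bn$. Suppose $a_i\ge a_j+2$. Write $Y_j=U'$ and $Y_i=U+V+X$ with independent terms, where $U$ and $U'$ are sums of $a_j$ CU times and $X$ is one CU time. Let $W$ be the largest time of the other workers.

The function $\psi(v,v')=\mathbb E\max(U+v,U'+v',W)$ is symmetric and convex. The point $(V,X)$ lies on the segment between $(V+X,0)$ and $(0,V+X)$, so $\psi(V,X)\le\psi(V+X,0)$. Thus moving one CU from worker $i$ to worker $j$ does not increase the expected maximum. Finitely many such moves lead to splitting. ∎

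The next lemma shows that an allocation that outperforms splitting must pay, in extra load, for each straggler it can ignore.

**Lemma 3.** *Fix $\eta\in(0,1/3]$. Let $n\ge n_0(\sigma,\eta)$, $b\ge n^{3/2}$, and $\tau=\lfloor(1+\eta/2)b\rfloor$. Suppose $\mathbb E[T_a]<\mathbb E[M]$. Call worker $i$ regular if $|a_i-b|\le\eta b$, and let $m$ be the number of other workers. Then there is an integer $r$ with $0\le r<n-m$ and $r+m\ge1$ for which the following holds.*

*Let $Q$ be the $(r+1)$-th largest time of a regular worker. Let $R$ consist of the regular workers except for $r$ with the largest tasks, and let $A=\max_{i\in R}a_i$. Then*

$$\sum_{i\in R}(a_i-b)\ge\big(r(1-2\eta)+m\eta\big)b,\tag{5}$$

$$\mathbb E\min(Q,\tau)\le\mathbb E[M]+1,\tag{6}$$

$$\eta(r+m)\frac bn\le A-b\le\mathbb E[M]-b+1+\sigma\sqrt{2b(r+1)} .\tag{7}$$

*Proof.* By (A6) and $b\ge n^{3/2}$, for large $n$ we have

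$$\mathbb E[M]+1+\sigma\sqrt{2bn}<\tau .\tag{8}$$

Call a task *long* if $a_i>(1+\eta)b$. By (A3), the probability that some long task finishes by time $\tau$ is at most $n\exp(-\eta^2b/(16+16\sigma^2))\le1/\tau$.

Let $D$ be the sum of $a_i-b$ over the regular workers. The tasks that are not long contain at most $bn+D-m\eta b$ CUs. If $D<m\eta b$, the job needs a long task. Then $\mathbb E[T_a]\ge\tau-1>\mathbb E[M]$, contrary to the assumption. Thus $D\ge m\eta b$, and we set

$$r=\Big\lfloor\frac{D-m\eta b}{(1-\eta)b}\Big\rfloor .$$

Since $D\le(n-m)\eta b$, we have $m\le n-m$ and $r\le(n-m)/2$.

Until a long task finishes, the job cannot be complete while $r+1$ regular tasks are outstanding. Hence $T_a\ge\min(Q,\tau)$ outside an event of probability at most $1/\tau$, which gives (6). If $r=m=0$, then $T_a=\max_iY_i$, and Lemma 2 contradicts the assumption. So $r+m\ge1$.

We have $D\ge r(1-\eta)b+m\eta b$, and deleting $r$ regular workers reduces $D$ by at most $r\eta b$. This proves (5). Since $1-2\eta\ge\eta$, it also proves the left side of (7).

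Finally, let $A'=\min(A,\tau)\le2b$. At least $r+1$ regular workers have $A'$ or more CUs. Their first $A'$ CUs show that $\min(Q,\tau)$ is at least $A'$ minus the largest of $r+1$ copies of $|S_{A'}-A'|$. Therefore

$$\mathbb E\min(Q,\tau)\ge A'-\sigma\sqrt{2b(r+1)} .$$

By (6) and (8), $A'<\tau$. Thus $A'=A$, and the right side of (7) follows. ∎

**Corollary 1.** *There are constants $K$ and $n_0$, depending only on $\sigma$, such that splitting is optimal whenever $n\ge n_0$, $b\ge Kn^2$, and $\mathbb E[M]-b\le0.32\,b/n$.*

*Proof.* Otherwise, apply (7) with $\eta=1/3$ and divide by $r+m$. Since $\sqrt{2(r+1)}\le2(r+m)$, we get $b/(3n)\le0.32\,b/n+1+2\sigma\sqrt b$. This fails when $K$ is large. ∎

## V. Service Time with a Finite Third Moment

In this section, $X$ is fixed and $\mathbb E[X^3]<\infty$. Implicit constants may depend on $X$ and on fixed parameters such as $\delta$. Error terms are uniform over the stated ranges and over allocations. We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail, $H_r$ for the $r$-th harmonic number, and $\gamma$ for Euler's constant. We also set

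$$w=\sqrt{\ln b},\qquad x=\sqrt{2\ln n}.$$

### A. The Optimal Code Rate

**Theorem 1.** *Let $\mathbb E[X^3]<\infty$. If $b\to\infty$ and $r^*\to\infty$, then every $k$ that minimizes $\mathbb E[Y_{k:n}]$ satisfies $n-k=(1+o(1))r^*$. That is, the optimal code rate is $1-(1+o(1))\sigma/\sqrt{b\ln b}$.*

*Proof.* Define $z_1$ by $\bar\Phi(z_1)=r^*/n$, so that $z_1=w+O(1/w)$. Let $r=ur^*$ be an integer with $1/4\le u\le3w^2$, and let $b\le s\le2b$. We first show that the $(r+1)$-th largest $Q$ of $n$ independent copies of $Z_s$ satisfies

$$\mathbb E[Q]=z_1-\frac{\ln u+o(1)}w .\tag{9}$$

Put $z(y)=z_1+(y-\ln u)/w$ and $W=w(Q-z(0))$. Then $W>y$ exactly when a binomial RV $N$ with mean $\lambda(y)=n\Pr\{Z_s>z(y)\}$ exceeds $r$. By (A1) and (A2),

$$\lambda(y)/r=(1+o(1))e^{-y}+O(w^{-2}),\qquad|y|\le3\ln w .$$

Since $r\to\infty$, Chebyshev's inequality gives $W\to0$ in probability. We bound the tails of $W$ in three ranges.

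- For $y\ge0$, Markov's inequality for $N(N-1)$, together with (A1) and (A2), gives $\Pr\{W>y\}\le(\lambda(y)/r)^2=O(e^{-y}+w^2/z(y)^6)$. The integral of the last term over $y\ge0$ is $O(w^{-2})$.
- For $-3\ln w\le y\le-1$, we have $\lambda(y)\ge2r$, and (A4) gives $\Pr\{W\le y\}\le e^{-\lambda(y)/8}\le\exp(-e^{-y})$.
- For smaller $y$, we have $\Pr\{W\le y\}\le e^{-w^3}$. Since $S_s\ge0$, we always have $W\ge-O(w\sqrt b)$. This range contributes $o(1)$ to the mean, because $b=e^{w^2}$.

Thus $\mathbb E[W]\to0$, which is (9).

Let $\omega=\sigma\sqrt b/w=br^*/n$. The code with $r=ur^*$ redundant workers has task size $s=b+u\omega+O(w^2)$. For $1/4\le u\le3w^2$, (9) therefore yields

$$\mathbb E[Y_{k:n}]=b+\sigma\sqrt b\,z_1+\omega\,\big(u-\ln u+o(1)\big).$$

The convex function $u-\ln u$ has its unique minimum, equal to $1$, at $u=1$.

If $u<1/4$, then $Y_{k:n}$ stochastically dominates the $(\lceil r^*/4\rceil+1)$-th largest of $n$ copies of $S_b$. By (9), its mean is at least $b+\sigma\sqrt b\,z_1+\omega(\ln4+o(1))$, and $\ln4>1$. If $u>3w^2$, then (1) gives $\mathbb E[Y_{k:n}]\ge b+2\sigma\sqrt b\,w$. Neither range contains a minimizer. ∎

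We will also need a bound that holds for every $n$. Take $r=\lfloor n/(w\sqrt b)\rfloor$, so that $s=b+O(\sqrt b/w)$ and $n/(r+1)\le w\sqrt b$. By (A2), $\mathbb E(Z_s-w)^+=O(1/(w^2\sqrt b))$. For this code, (2) with $z=w$ gives

$$\mathbb E[Y_{k:n}]\le b+\sigma\sqrt b\,\big(w+O(1/w)\big)\qquad\text{as }b\to\infty .\tag{10}$$

### B. Coding vs. Splitting

Define $z_0$ by $n\bar\Phi(z_0)=1$, so that $z_0=x-(\ln x+O(1))/x$. Put

$$\beta=\frac{\sigma\sqrt b}x,\qquad t_y=b+\sigma\sqrt b\,z_0+\beta y,\qquad L=3\ln x .$$

By (A1) and (A2),

$$np(t_y)=(1+o(1))e^{-y}+O\Big(\frac n{x^3\sqrt b}\Big),\qquad|y|\le L .\tag{11}$$

Near the threshold, ignoring the slowest worker saves about $\beta$, and it costs about $b/n$. The two are related by

$$\frac bn=\beta\sqrt{b/b^*}.\tag{12}$$

**Theorem 2.** *Let $\mathbb E[X^3]<\infty$. There is a constant $b_0$ such that, for every $\delta\in(0,1)$ and all sufficiently large $n$, the following holds. If $b_0\le b\le(1-\delta)b^*$, then $\mathbb E[Y_{k:n}]<\mathbb E[M]$ for some $1<k<n$.*

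*Proof.* Suppose first that $b\le n^2/x^4$. Then $n/\sqrt b\ge x^2\ge w^2$, so the code in (10) has $1<k<n$. Let $z=w+(\ln w)/(2w)$. For large $b$, (A1) and (A2) give $\Pr\{Z_b>z\}\ge1/(3w^{3/2}\sqrt b)$, and thus $n\Pr\{Z_b>z\}\ge\sqrt w/3$. By (3),

$$\mathbb E[M]\ge b+\sigma\sqrt b\,\Big(w+\frac{\ln w}{2w}-o(1/w)\Big)\qquad\text{as }b\to\infty .$$

This exceeds the bound (10) once $b\ge b_0$.

Now let $n^2/x^4<b\le(1-\delta)b^*$, and take $k=n-1$. The additive error in (11) is $O(1/x)$, so Fatou's lemma gives

$$G\ge(1-o(1))\,\beta\int_{-\infty}^\infty e^{-y}e^{-e^{-y}}dy=(1-o(1))\beta .$$

By (12), $d\le(\sqrt{1-\delta}+o(1))\beta$. By (A5), the right side of (4) with $q=3$ is $O(n^{1/3}\sqrt d)=O(n^{-1/6}\sqrt b)=o(\beta)$. Hence $\mathbb E[M]-\mathbb E[Y_{n-1:n}]>0$. ∎

*Remark.* For $b=1$ and Bi-Modal service time with straggling magnitude at most $2$, splitting outperforms every MDS code [1, Prop. 2]. Theorem 2 reverses this conclusion over a wide range of job sizes, for every nondegenerate Bi-Modal distribution.

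### C. Splitting vs. All Allocations

To prove exact optimality, we must estimate both $\mathbb E[M]$ and $\mathbb E[T_a]$ to within $o(\beta)$. We use the elementary identity

$$\int_{-L}^L\Pr\{V\ge y\}\,dy=L+\mathbb E[V]+O\big(\mathbb E[V^2]/L\big).\tag{13}$$

**Lemma 4.** *As $n\to\infty$, uniformly in $b\ge b^*$, we have $\mathbb E[M]\le t_0+\beta(\gamma+o(1))$.*

*Proof.* We have

$$\mathbb E[M]\le t_{-L}+\beta\int_{-L}^L\Pr\{M>t_y\}\,dy+n\,\mathbb E(S_b-t_L)^+ .$$

For $b\ge b^*$, the additive error in (11) is $O(x^{-2})$. Let $\Gamma_1$ be a unit exponential RV. By (A4), there is a sequence $\epsilon_n\to0$ such that

$$\Pr\{M>t_y\}\le\Pr\{\epsilon_n-\ln\Gamma_1\ge y\}+O(x^{-2}),\qquad |y|\le L.$$

By (13), the integral is at most $L+\gamma+o(1)$.

It remains to show that $n\,\mathbb E(S_b-t_L)^+=o(\beta)$. We truncate in the manner of Fuk and Nagaev [13]. Let $v=\sigma x\sqrt b/4$ and $\xi_j=\min(X_j-1,v)$. Then $S_b-b\le\sum_j\xi_j+\sum_j(X_j-v)^+$. Since $\beta\ge\sigma^2n/x^2$, the second sum contributes at most

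$$nb\,\mathbb E(X-v)^+\le\frac{nb}{v^2}\,\mathbb E[X^3;X>v]=o(n/x^2)=o(\beta).$$

For the first sum, note that $\mathbb E[\xi_j]\le0$, $\mathbb E[\xi_j^2]\le\sigma^2$, and $e^{v/\beta}=\sqrt n$. Taylor's formula gives

$$\mathbb E\,e^{\sum_j\xi_j/\beta}\le\exp\Big(\frac{b\sigma^2}{2\beta^2}+\frac{b\sqrt n\,\mathbb E[X^3]}{6\beta^3}\Big)=e^{x^2/2+o(1)}\le2n .$$

Also, $(t_L-b)/\beta=xz_0+L=x^2+2\ln x+O(1)$. Using $y^+\le e^y$, we obtain

$$n\,\mathbb E\Big(\sum_j\xi_j-(t_L-b)\Big)^+\le2n^2\beta\,e^{-(t_L-b)/\beta}=O(\beta/x^2).\qquad∎$$

**Theorem 3.** *Let $\mathbb E[X^3]<\infty$ and $\delta>0$. For all sufficiently large $n$ and all $b\ge(1+\delta)b^*$, every allocation satisfies $\mathbb E[T_a]\ge\mathbb E[M]$.*

*Proof.* Choose $\eta\in(0,1/3]$ with $(1-2\eta)\sqrt{1+\delta}\ge1+\eta$. Suppose $\mathbb E[T_a]<\mathbb E[M]$, and take $r,m,Q,R,A,\tau$ from Lemma 3. For large $n$ we have $t_L\le\tau$, and $\beta\to\infty$. Thus (6) and Lemma 4 give

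$$\mathbb E\min(Q,t_L)\le t_0+\beta(\gamma+o(1)).\tag{14}$$

We contradict (14) in four steps.

*Step 1: Few workers are redundant or irregular.* By (12), (7), and Lemma 4,

$$\eta(r+m)\beta\le\eta(r+m)\frac bn\le A-b=O\big(\sqrt b\,(x+\sqrt r)\big).$$

Hence $r+m=O(x^2+x\sqrt r)$. It follows that

$$r+m=O(x^2),\qquad A-b=O(x\sqrt b),\qquad b=O(n^2x^2).\tag{15}$$

In particular, $t_L=e^{O(x^2)}$.

*Step 2: Few tasks are much larger than $b$.* Call $i\in R$ *heavy* if $a_i>b+\sigma\sqrt b$. A heavy worker has $t_L-a_i\le\sigma\sqrt{a_i}\,(x-1/2)$. Since $n/\sqrt b=O(x)$, (A1) and (A2) give

$$\Pr\{Y_i>t_L\}\ge\bar\Phi(x-1/2)-O(1/\sqrt b)\ge e^{x/3}/n .$$

Suppose that at least $n/x^4$ workers are heavy. Then the expected number of regular workers running at time $t_L$ is at least $x^3\ge2r$. By (A4), $\Pr\{Q\le t_L\}\le e^{-x^3/8}$. This gives $\mathbb E\min(Q,t_L)\ge t_L-o(1)$, which contradicts (14). Thus fewer than $n/x^4$ workers are heavy.

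Let $R'$ consist of the workers in $R$ that are not heavy, so that $|R'|=(1-o(1))n$. For $i\in R'$, put $u_i=(a_i-b)/\beta\le x$. By (15), the heavy workers contribute $O(n\beta/x^2)$ to the sum in (5). By (5), (12), and $r+m\ge1$,

$$\frac1n\sum_{i\in R'}u_i\ge\big(r(1-2\eta)+m\eta\big)\sqrt{1+\delta}-o(1)\ge r+\eta-o(1).$$

Set $g=H_r+\eta/2$. Then $g=O(\ln x)$, and $H_r\le r$ gives

$$\sum_{i\in R'}(u_i-g)\ge0 .\tag{16}$$

*Step 3: The expected number of late workers.* Fix $|y|\le L$, and let $\zeta=z_0+(y-g)/x+x^{-2}$. If $|u_i|\le x$, then $\sqrt{b/a_i}=1+O(1/\sqrt b)$, and so

$$\frac{t_y-a_i}{\sigma\sqrt{a_i}}=\Big(z_0+\frac{y-u_i}x\Big)\sqrt{\frac b{a_i}}\le\zeta-\frac{u_i-g}x .$$

The right side is at least $x-2$. By (A2) and the convexity of $\bar\Phi$ on $[0,\infty)$,

$$\Pr\{Y_i>t_y\}\ge\bar\Phi(\zeta)+\varphi(\zeta)\frac{u_i-g}x-O\Big(\frac1{x^3\sqrt b}\Big).$$

This also holds when $u_i<-x$, because $\bar\Phi(\zeta)<\varphi(\zeta)$ then makes the right side negative. Sum over $R'$, and use (16) and (A1). For some sequence $\epsilon_n\to0$,

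$$\lambda(y):=\sum_{i\in R'}\Pr\{Y_i>t_y\}\ge e^{g-y-\epsilon_n}-O(x^{-2}),\qquad|y|\le L .\tag{17}$$

Each term of this sum is $O(x^{-2})$ by Chebyshev's inequality, since $t_y-a_i\ge\sigma\sqrt b\,(x-2)$.

*Step 4: The mean of $Q$.* We have $Q>t_y$ whenever more than $r$ workers of $R'$ are running at time $t_y$. Let $V=g-\epsilon_n-\ln\Gamma_{r+1}$, where $\Gamma_{r+1}$ is a sum of $r+1$ independent unit exponentials. By (17) and (A4),

$$\Pr\{Q>t_y\}\ge\Pr\{V\ge y\}-O(x^{-2}),\qquad|y|\le L .$$

Moreover, $\mathbb E[V]=\gamma+\eta/2-\epsilon_n$ and $\operatorname{Var}V\le\pi^2/6$, whatever the value of $r$.

At the lower end of the range, $\lambda(-L)\ge x^3/2\ge2r$. By (A4), $t_{-L}\Pr\{Q\le t_{-L}\}\le e^{O(x^2)-x^3/16}=o(1)$. Therefore, by (13),

$$\mathbb E\min(Q,t_L)\ge t_{-L}-o(1)+\beta\int_{-L}^L\Pr\{Q>t_y\}\,dy\ge t_0+\beta\big(\gamma+\eta/2-o(1)\big).$$

This contradicts (14) for large $n$. ∎

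### D. The Minimum Expected Job Completion Time

Below the threshold, redundancy helps. The next bound limits how much.

**Lemma 5.** *For every $\epsilon\in(0,1)$, all sufficiently large $b$, all $n$, and every allocation,*

$$\mathbb E[T_a]\ge b+\sigma\sqrt b\,\big(\sqrt{\ln b}-\epsilon\big)-3b/n .$$

*Proof.* For real $v$, let $\ell=\sqrt{\ln v}$ and $t(v)=v+\sigma\sqrt v\,(\ell-\epsilon)$. We claim that, for large $v$ and every task size $s\ge0$,

$$\mathbb E\exp\Big(\frac sv\,\mathbf 1\{S_s\le t(v)\}-1\Big)\le1 .\tag{18}$$

This is immediate for $s\le v$.

Let $0<s-v\le2\sigma\ell\sqrt v$. By (A1) and (A2),

$$P:=\Pr\{S_s>t(v)\}\ge\Pr\{Z_s>\ell-\epsilon\}\ge e^{\epsilon\ell/2}/\sqrt v .$$

The left side of (18) equals $e^{s/v-1}\big(1-P(1-e^{-s/v})\big)$. This is at most $\exp(2\sigma\ell/\sqrt v-P/2)\le1$.

Let $s-v>2\sigma\ell\sqrt v$. Then $s-t(v)\ge(s-v)/2$ and $(s-v)/s\ge\sigma\ell/\sqrt v$. By (A3), the left side of (18) is at most

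$$e^{-1}+\exp\Big((s-v)\Big(\frac1v-\frac{s-v}{8s(1+\sigma^2)}\Big)\Big)\le e^{-1}+\exp\Big(-\frac{\sigma^2\ell^2}{8(1+\sigma^2)}\Big)\le1 .$$

This proves the claim.

Multiply (18) over the workers and apply Markov's inequality. For $b/2\le v\le b$, we get

$$\Pr\{T_a\le t(v)\}\le e^{-n(b-v)/v}\le e^{-n(b-v)/b}.$$

For large $b$, we have $t(b/2)\le b$ and $0<t'(v)\le2$ on this range. Hence

$$t(b)-\mathbb E[T_a]\le\int_0^{t(b)}\Pr\{T_a\le t\}\,dt\le be^{-n/2}+\frac{2b}n\le\frac{3b}n.\qquad∎$$

**Theorem 4.** *Let $\mathbb E[X^3]<\infty$. As $b\to\infty$ and $n\to\infty$ at any relative speed, both $\min_a\mathbb E[T_a]$ and $\min_k\mathbb E[Y_{k:n}]$ equal*

$$b+\sigma\sqrt{b\,\ln\min(b,n^2)}+o(\sqrt b).$$

*Proof.* The first minimum is at most the second. The upper bound follows from (10) when $b\le n^2$, and from Lemma 4 when $b>n^2$.

If $b<2b^*$, then $b/n=o(\sqrt b)$, and Lemma 5 gives the lower bound. If $b\ge2b^*$, then splitting is optimal by Theorem 3. For fixed $\epsilon>0$, (A1) and (A2) give $n\Pr\{Z_b>x-\epsilon\}\ge e^{\epsilon x/2}$. By (3), $\mathbb E[M]\ge b+\sigma\sqrt b\,(x-\epsilon-o(1))$. Since $x^2=\ln n^2$, the lower bound follows. ∎

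*Numerical Illustration.* For exponential CUs ($\sigma=1$) and $n=1000$ workers, $b^*\approx7.2\times10^4$. At $b=1000$, we have $r^*\approx12$, which corresponds to code rate $0.988$. These numbers evaluate the asymptotic formulas, whose error terms may decay slowly.

## VI. Pareto Service Time

A Pareto RV with tail index $\alpha$ has finite moments of every order below $\alpha$. For $2<\alpha<3$, the exponent $\nu=(\alpha+1)/(\alpha-1)$ lies between $2$ and $3$. The next theorem therefore shows that the third moment in Theorem 3 cannot be replaced by any lower moment.

**Theorem 5.** *Let $X$ be Pareto with tail index $2<\alpha<3$. There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$, the $[n,n-1]$ code outperforms splitting if $n\le b\le c_1n^\nu$, and splitting is optimal if $b\ge c_2n^\nu$.*

*Proof.* Let $\theta=(bn)^{1/\alpha}$, the scale of the largest CU time in the job. Then

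$$\frac{b/n}\theta=(b/n^\nu)^{1-1/\alpha}.\tag{19}$$

Fix $q>3$ with $2+2/q<\nu$, and write $X=\min(X,\theta)+(X-\theta)^+$. The second parts of all $bn$ CUs have total mean $O(bn\,\theta^{1-\alpha})=O(\theta)$. By (A5), the centered sum of the first parts in one task has $q$-th absolute moment $O(b^{q/2}+b\theta^{q-\alpha})=O(b^{q/2}+\theta^q/n)$. Hence

$$\mathbb E(M-b)^+=O\big(\theta+n^{1/q}\sqrt b\big).\tag{20}$$

Let $b\ge c_2n^\nu$. Then $n^{1/q}\sqrt b=o(b/n)$. If $c_2$ is large, (19) and (20) give $\mathbb E[M]-b\le0.32\,b/n$, and Corollary 1 applies.

Now let $n\le b\le n^\nu$. The ratio $n^{1/q}\sqrt b/\theta$ increases with $b$ and is $o(1)$ at $b=n^\nu$. By (20) and Markov's inequality, there is a constant $K$ with $\Pr\{M\le b+K\theta\}\ge1/2$.

A task takes longer than $b+2K\theta$ if exactly one of its CUs takes longer than $4K\theta$ and the others take at least $b-2K\theta$ in total. By Chebyshev's inequality and $\sqrt b=o(\theta)$, this event has probability $(1-o(1))\,b\Pr\{X>4K\theta\}=\Omega(1/n)$.

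Thus $np(t)=\Omega(1)$ and $(1-p(t))^{n-1}\ge1/2$ for $b+K\theta\le t\le b+2K\theta$. It follows that $G\ge c\,\theta$ for a constant $c>0$. The right side of (4) with $q=2$ is $O(\sqrt b)=o(\theta)$. If $b\le c_1n^\nu$ with $c_1$ small, then (19) gives $d\le3b/n\le c\,\theta/2$. Now (4) proves the claim. ∎

## VII. Service Time with a Given Variance

We finally ask how far the threshold can be pushed when only $\sigma$ is prescribed and the distribution may depend on $n$ and $b$.

**Theorem 6.** *Fix $\sigma>0$ and $\delta\in(0,1)$, and let $n\ge n_0(\sigma,\delta)$. Consider all RVs $X\ge0$ with mean $1$ and variance $\sigma^2$.*

1. *If $b\ge(1+\delta)\kappa\sigma^2n^3$, then $\mathbb E[M]<\mathbb E[Y_{k:n}]$ for every such $X$ and every $k<n$.*
2. *If $b\ge5\sigma^2n^3$, then splitting is optimal for every such $X$.*
3. *If $n\le b\le(1-\delta)\kappa\sigma^2n^3$, then $\mathbb E[Y_{n-1:n}]<\mathbb E[M]$ for some such $X$.*

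*Proof.* Let $f(y)=(1-y)e^{-y}$ for $0\le y\le1$, and $f(y)=0$ for $y>1$. Then $\int_0^\infty f^2=\kappa$, and $\lambda e^{-\lambda}\le\int_0^\lambda f$ for all $\lambda\ge0$.

*Part 1.* We first bound $G$. Its integrand is at most $1$. For $t\le b-2\sigma\sqrt b$, it is at most $n4^{2-n}\sigma^2b/(b-t)^2$ by Chebyshev's inequality. So the range $t<b$ contributes $O(\sqrt b)$.

For $v\ge0$, let $\lambda(v)=(n-1)p(b+v)$. The integrand at $t=b+v$ is at most $\frac n{n-1}\lambda(v)e^{-\lambda(v)}$. Let $U(y)$ be the length of the interval $\{v\ge0:\lambda(v)>y\}$. Then

$$\int_0^\infty U(y)^2dy=\int_0^\infty2v\lambda(v)\,dv\le\sigma^2bn .$$

By Fubini's theorem and Cauchy–Schwarz,

$$\int_0^\infty\lambda(v)e^{-\lambda(v)}dv\le\int_0^\infty f(y)U(y)\,dy\le\sigma\sqrt{\kappa bn}.$$

Thus $G\le(1+o(1))\sigma\sqrt{\kappa bn}$. On the other hand, $d\ge b/n\ge\sigma\sqrt{(1+\delta)\kappa bn}$. The right side of (4) with $q=2$ is $O(\sqrt b)$, so splitting outperforms $k=n-1$.

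For $k\le n-2$, (1) gives

$$\mathbb E[Y_{k:n}]\ge b+2b/n-O(\sqrt b)\ge b+(2\sqrt\kappa-o(1))\,\sigma\sqrt{bn}.$$

By (A6), $\mathbb E[M]\le b+\sigma\sqrt{bn/2}$. The claim follows because $2\sqrt\kappa>0.92>1/\sqrt2$.

*Part 2.* By (A6), $\mathbb E[M]-b\le\sigma\sqrt{bn/2}\le b/(n\sqrt{10})<0.32\,b/n$. Apply Corollary 1.

*Part 3.* Let $V$ be uniform on $[0,bn]$, and let $X=x_0+hf(V)$. Choose $h>0$ and $x_0$ to give variance $\sigma^2$ and mean $1$. Since $\mathbb E f(V)=1/(e\,bn)$ and $\mathbb E f(V)^2=\kappa/(bn)$, we have $h=(1+o(1))\sigma\sqrt{bn/\kappa}$ and $x_0=1-o(1)>0$.

The probability that a task of $b$ CUs contains two CUs slower than $x_0$ is $O(n^{-2})$. Since $f$ is strictly decreasing on $[0,1]$, it follows that $p(bx_0+hf(y))=y/n+O(n^{-2})$ for $0<y<1$. A change of variable and integration by parts give

$$G\ge(1-o(1))\,h\int_0^1ye^{-y}|f'(y)|\,dy=(1-o(1))\,h\kappa=(1-o(1))\,\sigma\sqrt{\kappa bn}.$$

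Here $d\le(\sqrt{1-\delta}+o(1))\sigma\sqrt{\kappa bn}$, and the right side of (4) with $q=2$ is again $O(\sqrt b)$. Hence $\mathbb E[Y_{n-1:n}]<\mathbb E[M]$. ∎

## VIII. Conclusions and Future Directions

Under additive scaling with many workers, the value of diversity depends strongly on the job size. For a fixed service time with a finite third moment and large $b$, the optimal code rate and the critical job size depend, to first order, only on the coefficient of variation. Below the critical size, coding reduces the expected delay beyond $b$ to about $\sigma\sqrt{b\ln b}$, and no allocation improves on this by more than $o(\sqrt b)$. Above it, no allocation improves on splitting at all. Heavier tails can raise the critical $b$ from order $n^2/\ln n$ to order $n^3$, but no further while $\sigma$ is fixed. Three questions remain.

*1) Constants for heavy tails.* Theorem 5 gives the order of the Pareto threshold for $2<\alpha<3$, but not its constant. The constant $\kappa$ in Theorem 6 is sharp for MDS codes. For arbitrary allocations, we have only placed it between $\kappa$ and $5$.

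*2) Several reports per worker.* Our lower bounds assume that each worker reports once. It would be useful to know how $b^*$ grows when a fixed number of reports is allowed, as in the batch model of [6].

*3) Dependent CUs.* Under server-dependent scaling, fluctuations do not average out as tasks grow. Correlated CU times lie between that model and the additive one, and the critical job size should depend on how fast the correlations decay.

## Appendix: Mathematical Background

**(A1) Normal tails.** The function $\bar\Phi$ is convex on $[0,\infty)$. For $z>0$ and $v\ge0$, we have $\bar\Phi(z)\le\varphi(z)/z$ and $\bar\Phi(z+v)\le\bar\Phi(z)e^{-zv}$. As $z\to\infty$, $\bar\Phi(z)\sim\varphi(z)/z$. Consequently, if $\ell\to\infty$, $z=\ell+O((\ln\ell)/\ell)$, and $y=O(\ln\ell)$, then $\bar\Phi(z+y/\ell)=(1+o(1))\bar\Phi(z)e^{-y}$.

**(A2) Nonuniform Berry–Esseen bound** (Nagaev, Bikelis; see [14, Ch. V]). If $\mathbb E[X^3]<\infty$, there is a constant $C$, depending only on $X$, such that for all $s\ge1$ and all real $z$,

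$$\big|\Pr\{Z_s>z\}-\bar\Phi(z)\big|\le\frac C{\sqrt s\,(1+|z|)^3}.$$

Integration gives $\mathbb E(Z_s-z)^+\le(\varphi(z)+C/\sqrt s)/z^2$ for $z>0$.

**(A3) Lower tails of nonnegative sums** [15]. For $v\ge0$,

$$\Pr\{S_s\le s-v\}\le\exp\Big(-\frac{v^2}{2s(1+\sigma^2)}\Big).$$

**(A4) Sums of indicators.** Let $N$ be a sum of independent indicators with means $p_i$, and let $\lambda=\sum_ip_i$. Chernoff's bound gives $\Pr\{N\le\lambda/2\}\le e^{-\lambda/8}$. The total variation distance between $N$ and a Poisson RV of mean $\lambda$ is at most $\lambda^{-1}\sum_ip_i^2\le\max_ip_i$ [16].

That Poisson RV exceeds $r$ with probability $\Pr\{\Gamma_{r+1}\le\lambda\}$, where $\Gamma_{r+1}$ is a sum of $r+1$ independent unit exponentials. This probability is increasing and $1$-Lipschitz in $\lambda$. Also, $\mathbb E\ln\Gamma_{r+1}=H_r-\gamma$ with $H_0=0$, and $\operatorname{Var}\ln\Gamma_{r+1}\le\pi^2/6$.

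**(A5) Rosenthal's inequality** [17]. For independent centered RVs $\xi_j$ and $q\ge2$,

$$\mathbb E\Big|\sum_j\xi_j\Big|^q\le C_q\Big(\Big(\sum_j\mathbb E\xi_j^2\Big)^{q/2}+\sum_j\mathbb E|\xi_j|^q\Big).$$

**(A6) Expected maximum** [18]. The maximum of $n$ i.i.d. RVs with mean $0$ and variance $1$ has mean at most $(n-1)/\sqrt{2n-1}$. Hence $\mathbb E[M]\le b+\sigma\sqrt{bn/2}$.

## References

[1] P. Peng, E. Soljanin, and P. Whiting, "Diversity/parallelism trade-off in distributed systems with redundancy," *IEEE Trans. Inf. Theory*, vol. 68, 2022. arXiv:2010.02147.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, vol. 2, 2017.

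[4] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "Coded computation over heterogeneous clusters," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] D. Leong, A. G. Dimakis, and T. Ho, "Distributed storage allocations," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] S. Saha, E. Soljanin, and P. Whiting, "On optimal batch size in coded computing," arXiv:2505.06199, 2025.

[7] C. P. Kruskal and A. Weiss, "Allocating independent subtasks on parallel processors," *IEEE Trans. Softw. Eng.*, vol. SE-11, 1985.

[8] D. M. Nicol, R. Simha, and D. Towsley, "Static assignment of stochastic tasks using majorization," *IEEE Trans. Comput.*, vol. 45, 1996.

[9] R. C. Yavas, V. Kostina, and M. Effros, "Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[10] S. Moriguti, "A modification of Schwarz's inequality with applications to distributions," *Ann. Math. Statist.*, vol. 24, 1953.

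[11] K. Danielak, "Sharp upper bounds for expectations of differences of order statistics in various scale units," *Commun. Statist. Theory Methods*, vol. 33, 2004.

[12] A. Mallick, M. Chaudhari, U. Sheth, G. Palanikumar, and G. Joshi, "Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, 2019.

[13] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory Probab. Appl.*, vol. 16, 1971.

[14] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

[15] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, 2003.

[16] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[17] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.

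[18] H. O. Hartley and H. A. David, "Universal bounds for mean range and extreme observation," *Ann. Math. Statist.*, vol. 25, 1954.
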